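\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\C}{\mathcal{C}}
\newcommand{\best}[1]{#1\text{-}\mathrm{BEST}(\Gamma)}

\begin{document}

\title{On the Complexity of Strictly $k$-th Best\\ Cost-Based Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best explanations of some manifestations may be too many to list before
moving to the second-best ones. We classify the problem of finding the $k$
smallest distinct costs of explanations, for every fixed $k$ and every finite
valued constraint language on a finite domain. Manifestations fix the values
of variables, hidden variables are minimized over, and constraints take
arbitrary nonnegative weights, zero included. There are exactly three cases:
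the best cost is NP-hard to find; the best is polynomial but the second-best
is NP-hard; or the problem is polynomial for every fixed $k$. Which case
holds for a given language is decidable.
\end{abstract}

\section{Introduction}

Abduction selects, among the hypotheses that account for some observations,
the most plausible ones. These may all turn out to be false, and the reasoner
then needs the next degree of plausibility. The complexity of reasoning with
best explanations was charted by Eiter and Gottlob~\cite{EG}. Liberatore and
Schaerf~\cite{LS} studied what happens when a list of best explanations is
given and a further one is wanted. They closed by asking about the $k$-th
best explanation when the previous ones are not known.

This article answers that question in the cost-based form of abduction, which
underlies most probable explanations~\cite{CS}. A theory assigns costs to the
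scenarios that agree with the manifestations. An explanation is an assignment
to the hypotheses, and costs as much as its cheapest scenario. This differs
from~\cite{LS}, where explanations have to entail the manifestations. The
entailment version is not classified here.

Theories are built from a fixed finite set of cost functions, called a
language. Finding a best explanation is then a valued constraint satisfaction
problem, which is either polynomial or NP-hard by the results of Kozik and
Ochremiak~\cite{KO}, Kolmogorov, Krokhin and Rol\'{\i}nek~\cite{KKR},
Bulatov~\cite{Bul} and Zhuk~\cite{Zhuk}. There are two ways to go past the
best:

\begin{itemize}
\item a list of explanations is given, and the cheapest one outside it is
wanted; Lawler's method~\cite{Law} makes this polynomial whenever finding a
best explanation is;
\item no list is given, and an explanation of the $k$-th smallest cost is
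wanted, equal costs being counted once.
\end{itemize}

Listing does not solve the second task efficiently, since exponentially many
explanations may share a cost. The task has been studied for particular
problems. Strictly second shortest simple paths are NP-hard in digraphs with
nonnegative lengths~\cite{LP}. The second smallest value of a submodular set
function is polynomial~\cite{GR}, and so is the $k$-th for fixed
$k$~\cite{Miz}. We know of no earlier classification by language.

Theorem~\ref{main} gives one for all finite languages on finite domains, with
nonnegative weights. Among the languages whose best explanations are easy,
everything depends on whether an explanation that is not best always contains
a bounded number of hypotheses that no best explanation agrees with. If so,
the first $k$ costs are found in time $n^{O(k)}$. If not, the second cost is
already NP-hard. Thus, unless P${}={}$NP, second-best can be harder than
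best, but for no language does hardness begin at the third cost or at any
later fixed one.

The proof has three steps. Section~\ref{second} shows that a gadget, called a
separating switch, makes the second cost NP-hard. This gadget adapts the
pentagons by which Bova, Chen and Valeriote~\cite{BCV} proved the hardness of
comparing primitive positive formulae. Section~\ref{without} turns the absence
of the gadget into identities that resemble directed J\'onsson
terms~\cite{KKMM}, but only hold relative to a base scenario.
Section~\ref{kth} derives the bound from these identities, using a theorem of
Barto and Bul\'{\i}n~\cite{BB}. The known classification of formula
comparison~\cite{BCV,Bar} does not give the result, because hard constraints
matter here only when they can influence the costs.

\section{Definitions}

Let $D$ be a finite set. A \emph{cost function} is a map
$\varphi:D^r\to\mathbb{Q}\cup\{\infty\}$ with $r\geq1$, and a \emph{language}
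$\Gamma$ is a finite set of cost functions. The language is fixed, and
constants may depend on it.

\begin{definition}
A \emph{system} over $\Gamma$ consists of a finite set of variables, a partial
assignment $M$ to them (the manifestations), and a sum $T$ (the theory) of
terms $w\,\varphi(v_1,\ldots,v_r)$ with $\varphi\in\Gamma$ and rational
$w\geq0$. A \emph{scenario} is a total assignment $x$ that extends $M$ and has
finite cost $T(x)$. It is \emph{optimal} if no scenario costs less.
\end{definition}

We set $0\cdot\infty=\infty$. A term of weight zero is therefore a hard
constraint: it forbids the tuples of infinite cost and charges nothing for
the others.

\begin{definition}
A \emph{problem of abduction} $\langle H,M,T\rangle$ is a system with a set
$H$ of its variables, the hypotheses. The other variables are \emph{hidden}.
An \emph{explanation} is an assignment $A:H\to D$ that extends to a scenario.
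Its cost is the least cost of such a scenario.
\end{definition}

Manifestations are allowed to fix hypotheses too. The \emph{best}
explanations are those of least cost, that is, the restrictions of the
optimal scenarios.

\subsection{Levels of Explanations}

\begin{definition}
The \emph{levels} of a problem are the distinct costs of its explanations, in
increasing order. The task $\best{k}$ is to compute the first $k$ levels of a
problem over $\Gamma$, or all of them if they are fewer, with one explanation
for each.
\end{definition}

\begin{definition}
A \emph{witness} for an explanation $A$ is a set $K\subseteq H$ such that no
best explanation agrees with $A$ on $K$. A class of problems has
\emph{bounded witnesses} if, for some constant $c$, every explanation that is
not best has a witness of size at most $c$. The language has bounded
witnesses if the class of all its problems does.
\end{definition}

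\subsection{Compatible Relations}

Operations on $D$ are applied to tuples and assignments coordinatewise. Let
$\C$ be the set of operations that preserve both the set of scenarios and the
set of optimal scenarios of every system over $\Gamma$. It is a clone: it
contains the projections and is closed under composition. Because of
manifestations, its operations are idempotent: $f(x,\ldots,x)=x$.

A relation is \emph{compatible} if $\C$ preserves it. Singletons are
compatible, and so is everything defined from compatible relations by
conjunction, equality and existential quantification. Conversely, by the
Galois correspondence between operations and relations~\cite{Gei}, every
nonempty compatible relation is definable in this way from finitely many sets
of scenarios and of optimal scenarios. We often treat a tuple as a single
value, held by a block of variables.

\begin{definition}
A binary $h\in\C$ is a \emph{repair} if, in every system, $h(x,x')$ is optimal
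whenever $x$ is a scenario and $x'$ an optimal scenario. A \emph{repair chain}
consists of a repair $h$ and $4$-ary operations $d_1,\ldots,d_l\in\C$, with
$l\geq1$, satisfying the identities
\begin{align*}
d_j(x,x,y,x)&=x &&(1\leq j\leq l),\\
d_1(b,p,p,q)&=h(b,p),\\
d_j(b,p,q,q)&=d_{j+1}(b,p,p,q) &&(1\leq j<l),\\
d_l(b,p,q,q)&=h(b,q).
\end{align*}
\end{definition}

For example, a majority operation $f\in\C$ gives the chain $h(b,p)=p$,
$d_1(b,p,x,q)=f(p,x,q)$. If $\Gamma$ only has hard constraints, all scenarios
are optimal, and first projections give a chain.

\subsection{Known Results}

An $n$-ary \emph{fractional polymorphism} of $\Gamma$ is a probability
distribution on $n$-ary operations $s$ such that
\[
\mathbb{E}_s\,\varphi(s(x^1,\ldots,x^n))\leq\frac1n\sum_{i=1}^n\varphi(x^i)
\]
for all $\varphi\in\Gamma$ and all tuples $x^i$ of finite cost. If the
operations in its support are idempotent, the inequality extends to the
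scenarios of every system, so these operations belong to $\C$. An operation
is \emph{cyclic} if $s(x_1,\ldots,x_n)=s(x_2,\ldots,x_n,x_1)$. We call
$\Gamma$ \emph{cyclic} if, for every prime $n>|D|$, it has an $n$-ary
fractional polymorphism supported on idempotent cyclic operations.

The first two facts are the theory of valued constraints, applied to $\Gamma$
extended with the singletons and with the functions $0\cdot\varphi$.

\begin{fact}[\cite{BK,KO,KKR,Bul,Zhuk}]\label{vcsp}
If $\Gamma$ is cyclic then $\best{1}$ is polynomial; otherwise it is NP-hard.
The condition defining cyclicity holds for all primes $n>|D|$ if it holds for
one.
\end{fact}

\begin{fact}[\cite{KKR}]\label{lp}
Consider a system over a cyclic language that has a scenario. Give each
variable a probability distribution on the values it takes in scenarios. Give
each term a distribution on its tuples of finite cost, whose marginals are
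the distributions of its variables. Then the sum of the expected costs of the
terms is at least the optimal cost of the system.
\end{fact}

The third fact says that J\'onsson absorption implies absorption in finitely
related algebras. A polymorphism of a structure is an operation preserving
its relations.

\begin{fact}[\cite{BB}]\label{absorption}
Consider a structure with finite domain $E$ and finitely many relations,
including all singletons and a nonempty set $\Delta\subseteq E$. Suppose it
has ternary polymorphisms $e_1,\ldots,e_l$ with
$e_j(\Delta,E,\Delta)\subseteq\Delta$ and
\[
e_1(x,x,z)=x,\qquad e_j(x,z,z)=e_{j+1}(x,x,z),\qquad e_l(x,z,z)=z.
\]
Then it has a polymorphism, of some arity $m\geq2$, whose value is in
$\Delta$ whenever at most one of its arguments is outside $\Delta$.
\end{fact}

\section{Second-Best Solution}\label{second}

Hardness arises when hypotheses can open or close a hidden route to the
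optimal cost.

\begin{definition}
A \emph{switch} consists of:
\begin{itemize}
\item compatible sets $Y$ of \emph{controls} and $U$ of \emph{states}, and a
compatible relation $R\subseteq Y\times U\times U$;
\item compatible sets $I,B\subseteq U$ with $I\cap B\neq\emptyset$;
\item a system $G$ over $\Gamma$, whose variables are the coordinates of $U$,
such that every element of $B$ is a scenario of $G$.
\end{itemize}
Let $Z$ be the set of optimal scenarios of $G$ that belong to $B$, and let
$R_y=\{(u,v)\mid(y,u,v)\in R\}$. A set $X\subseteq Y$ \emph{leaks} if the
digraph $\bigcup_{y\in X}R_y$ has a walk from $I$ to $Z$. A control $y$ leaks
if $\{y\}$ does. The switch is \emph{separating} if every $R_y$ is reflexive
on $U$, and some but not all controls leak.
\end{definition}

As an example, let $\Gamma$ consist of the Horn clause $y\wedge u\to v$ and
the Boolean cost function $\nu(u)=u$. Take the clause as $R$, with $I=\{1\}$,
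$B=\{0,1\}$ and $G=\nu(u)$. Then $Z=\{0\}$, and control $0$ leaks while
control $1$ does not. This language is cyclic, as the $n$-ary conjunction
shows.

The first lemma permits the use of compatible relations in reductions. Fix
finitely many nonempty compatible relations and a system $G$ whose scenarios
have least cost $g_0$ and greatest cost $g_1$. An \emph{extended problem} has
a set of hypotheses, one copy of $G$, and any number of hard constraints
using these relations.

\begin{lemma}\label{simulate}
From an extended problem $Q$ that has an explanation, one can compute in
polynomial time a problem $P$ over $\Gamma$ and a number $\kappa$ with the
following property. Each explanation of $Q$ is one of $P$, with its cost
increased by $\kappa$, and every other explanation of $P$ costs more than
$\kappa+g_1$.
\end{lemma}

\begin{proof}
Replace each hard constraint by its definition from sets of scenarios and of
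optimal scenarios, the quantified variables becoming fresh hidden ones.
Remove equalities by identifying variables. A merged variable is a hypothesis
if any of its members is, and explanations are still read as assignments to
the original hypotheses.

Only finitely many fixed systems occur in the definitions. Choose $\delta>0$
such that, in each of them, every non-optimal scenario exceeds the optimum by
at least $\delta$. Choose $W$ with $W\delta>g_1-g_0$. Replace each constraint
``is a scenario of $F$'' by a copy of $F$ with all weights zero. Replace each
constraint ``is an optimal scenario of $F$'' by a copy of $F$ with weights
multiplied by $W$. The manifestations of the copies do not conflict, since
$Q$ has a scenario.

Let $\kappa$ be the sum of the optimal costs of these copies. A scenario of
$P$ that satisfies the constraints of $Q$ costs $\kappa$ plus its cost in
$G$. Every other one costs at least $\kappa+W\delta+g_0>\kappa+g_1$.
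\end{proof}

Controls may behave in many ways. The next lemma leaves only two, by passing
to a covering pair in a lattice, a device familiar from the complexity of
lattice terms~\cite{HRB}.

\begin{lemma}\label{two}
In a separating switch, $R$ can be replaced by a compatible relation $S$ such
that every $S_y$ is one of two preorders $\alpha\subset\beta$ on $U$. Both
occur, and $\beta$ meets $I\times Z$ while $\alpha$ does not.
\end{lemma}

\begin{proof}
Let $a$ be a control that does not leak, and $a'$ one that does. The
transitive closure of $R_a$ is a compatible preorder disjoint from
$I\times Z$. Extend it to a maximal such preorder $\alpha$.

Let $\gamma_y$ be the $|U|$-fold composition of $\alpha\circ R_y$. By
reflexivity, this is the transitive closure of $\alpha\cup R_y$. Thus
$\gamma_a=\alpha$, while $\gamma_{a'}$ strictly contains $\alpha$. Choose a
minimal compatible preorder $\beta$ with
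$\alpha\subsetneq\beta\subseteq\gamma_{a'}$. It meets $I\times Z$ by the
maximality of $\alpha$.

Set $S_y=\beta\cap\gamma_y$. The relation $S$ is defined from $R$, $\alpha$
and $\beta$ by conjunction and existential quantification, so it is
compatible. Each $S_y$ is a compatible preorder between $\alpha$ and $\beta$,
and hence equals one of them. Finally, $S_a=\alpha$ and $S_{a'}=\beta$.
\end{proof}

Call a control \emph{closed} if $S_y=\alpha$ and \emph{open} if $S_y=\beta$.
Placing such switches in series and in parallel gives the hardness result.

\begin{theorem}\label{hard}
If $\Gamma$ has a separating switch, then $\best{2}$ is NP-hard and $\Gamma$
does not have bounded witnesses.
\end{theorem}

\begin{proof}
Take $S$ from Lemma~\ref{two}. Fix $b\in I\cap B$ and
$(p,q)\in\beta\cap(I\times Z)$. The compatible relation
\[
N(y,y')\iff\exists u\;\bigl(S(y,p,u)\wedge S(y',u,q)\bigr)
\]
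holds exactly when at least one of $y,y'$ is open. Indeed, $u=q$ or $u=p$
works in that case, whereas two closed controls would give $(p,q)\in\alpha$.

Given a 3CNF formula with clauses $C_1,\ldots,C_n$, $n\geq1$, build an
extended problem. It has a block of hypotheses $y_\ell$ for each literal
$\ell$, and hidden blocks $u_0,\ldots,u_n$. The copy of $G$ is on $u_n$. The
hard constraints are
\[
u_0\in I,\qquad u_n\in B,\qquad N(y_\ell,y_{\neg\ell})\text{ for all }\ell,
\qquad S(y_\ell,u_{j-1},u_j)\text{ for }\ell\in C_j.
\]
Every choice of controls satisfying the constraints $N$ is an explanation,
because all $u_j$ can be set to $b$.

Such an explanation costs $g_0$ if and only if some clause has only open
controls. If $C_j$ is such a clause, set $u_0,\ldots,u_{j-1}$ to $p$ and the
remaining blocks to $q$. If every clause has a closed control, then
$(u_0,u_n)\in\alpha$ in every scenario, so $u_n\notin Z$.

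Opening all controls shows that the first level is $g_0$. A second level
exists exactly when one can close a literal of every clause without closing
two complementary literals, that is, when the formula is satisfiable. After
applying Lemma~\ref{simulate}, the formula is satisfiable if and only if a
second level exists and is at most $\kappa+g_1$.

For the second claim, use blocks of hypotheses $y_1,\ldots,y_n$, the
constraints $u_0\in I$, $u_n\in B$ and $S(y_j,u_{j-1},u_j)$, and again $G$ on
$u_n$. An explanation with all controls closed is not best, but opening any
one block makes it best. Its witnesses therefore meet all $n$ blocks.
Lemma~\ref{simulate} preserves this explanation and the set of best ones, and
$n$ is arbitrary.
\end{proof}

\section{Languages without Separating Switches}\label{without}

The reduction needs every $R_y$ to be reflexive. Otherwise a control could
force a change of state instead of just permitting it, as happens with linear
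equations. The next lemma shows that, for cyclic languages, a single reflexive
control that does not leak is enough.

\begin{lemma}\label{reflexive}
Let $\Gamma$ be cyclic and have no separating switch. In every switch, if
$R_a$ is reflexive and $Y$ leaks, then $a$ leaks.
\end{lemma}

\begin{proof}
We may assume $I\cap Z=\emptyset$. Two constructions are used repeatedly.

\emph{Composition.} The switch can be replaced by the one with controls
$Y^l$ and digraphs $R_{y_1}\circ\cdots\circ R_{y_l}$. A walk of length $l$
becomes a single edge. The control $(a,\ldots,a)$ has a reflexive digraph,
and leaks only if $a$ does. We keep calling it $a$.

\emph{Intersection.} Let $\sigma\subseteq U\times Y$ be compatible, and write
$\sigma(u)=\{y\mid(u,y)\in\sigma\}$. Suppose every $\sigma(u)$ contains $a$
and one of them leaks. Then $\bigcap_{u\in U}\sigma(u)$ leaks. To see this,
let $t=|U|$ and consider the switch with controls $U^t$ and digraphs
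\[
R'_{(u_1,\ldots,u_t)}=
\bigcup\{R_y\mid y\in\sigma(u_1)\cap\cdots\cap\sigma(u_t)\}.
\]
The relation $R'$ is compatible. All its digraphs contain $R_a$, so they are
reflexive. Some control $(u,\ldots,u)$ leaks. As the switch is not separating,
the control that lists all states leaks too, which is the claim.

The proof now takes three steps.

First, we obtain a control $y$ such that $R_y$ has both an edge from $I$ to
$Z$ and a cycle. By composition, some digraph has an edge from a state
$u\in I$ to $Z$. Let $\sigma(v)$ be the set of controls in whose digraph $v$
has a successor. Then $\sigma(u)$ leaks. By intersection, so does the set of
controls whose digraph gives \emph{every} state a successor. This property is
preserved by composition. Composing again, we get a control $y$ with this
property and with an edge $(p,q)\in R_y\cap(I\times Z)$. Since $U$ is finite,
$R_y$ has a cycle, say of length $\ell$.

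Second, we replace the cycle by a loop. Fix $b\in I\cap B$. Take a large
prime $n$, and let $i<\ell$ be its remainder modulo $\ell$. Apply the $n$-ary
cyclic fractional polymorphism to $i$ copies of $b$ followed by $n-i$ copies
of $q$. The expected cost in $G$ is at most
\[
G(q)+\frac{\ell}{n}\bigl(G(b)-G(q)\bigr).
\]
For $n$ large enough, this is below the cost of every non-optimal scenario of
$G$. Hence some cyclic $s\in\C$ makes $q'=s(b,\ldots,b,q,\ldots,q)$ optimal.
Since $b,q\in B$, we have $q'\in Z$. With the same numbers of copies, put
\[
y'=s(a,\ldots,a,y,\ldots,y),\qquad p'=s(b,\ldots,b,p,\ldots,p)\in I.
\]
Applying $s$ to the triples $(a,b,b)$ and $(y,p,q)$ gives
$(p',q')\in R_{y'}$, so $y'$ leaks.

There is also a closed walk $u_0,\ldots,u_n=u_0$ that takes $i$ loops of
$R_a$ and then goes $(n-i)/\ell$ times around the cycle of $R_y$. Applying $s$
to its $n$ steps gives
\[
\bigl(s(u_0,\ldots,u_{n-1}),\,s(u_1,\ldots,u_{n-1},u_0)\bigr)\in R_{y'}.
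\]
This edge is a loop, because $s$ is cyclic.

Third, apply intersection with $\sigma(u)=\{z\in Y\mid(u,u)\in R_z\}$. One of
these sets contains $y'$, and therefore leaks. It follows that the set $X$ of
controls with a reflexive digraph leaks. This set is compatible and contains
$a$. Restrict the switch to $X$ and compose once more. All digraphs are now
reflexive and some control leaks. The switch is not separating, so $a$ leaks.
\end{proof}

The identities of a repair chain follow by applying this lemma to the most
general switch, whose controls and states are themselves operations.

\begin{lemma}\label{chain}
A cyclic language without separating switches has a repair chain.
\end{lemma}

\begin{proof}
View an $n$-ary operation as a tuple indexed by $D^n$. Let $Y$ be the set of
binary operations of $\C$, with projections $a,a'$. Let $U$ be the set of
ternary ones, with projections $b,p,q$. Define
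\begin{align*}
R&=\{(d(a,a,a',a),\,d(b,p,p,q),\,d(b,p,q,q))\mid d\in\C\text{ is $4$-ary}\},\\
I&=\{e(b,p)\mid e\in Y\},\qquad B=\{e(b,q)\mid e\in Y\}.
\end{align*}
These sets are compatible because $\C$ is a clone, and $b\in I\cap B$.
Operations $d$ that ignore their third argument show that $R_a$ is reflexive.
The third projection gives $(p,q)\in R_{a'}$.

We choose $G$ so that $Z=\{h(b,q)\mid h\text{ is a repair}\}$. For each
$e\in Y$ that is not a repair, take a system $F_e$ with a scenario $x$ and an
optimal scenario $x'$ such that $e(x,x')$ is not optimal. Rename each of its
variables $v$ to the coordinate $(x(v),x(v),x'(v))\in D^3$. Let $G$ be the sum
of the renamed systems. Their manifestations agree, since they only set
coordinates $(z,z,z)$ to $z$.

For $f\in Y$, the tuple $f(b,q)$ induces the scenario $f(x,x')$ on $F_e$. All
elements of $B$ are therefore scenarios of $G$. The tuple $q$ induces an
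optimal scenario on every $F_e$, so $f(b,q)$ is optimal for $G$ exactly when
it does the same. This holds if $f$ is a repair, and fails on $F_f$ otherwise.

In particular $p\in I$ and $q\in Z$, so $a'$ leaks. By Lemma~\ref{reflexive},
$R_a$ has a walk from some $e(b,p)$ to some $h(b,q)$, where $h$ is a repair.
Adding a loop if necessary, the walk has an edge. Let $d_1,\ldots,d_l$ be
operations producing its edges. They satisfy the identities of a repair
chain, except that the second reads $d_1(b,p,p,q)=e(b,p)$. Identifying $p$
and $q$ throughout the identities gives $e=h$.
\end{proof}

\section{$k$-th Best Solution}\label{kth}

In this section $r\geq1$ bounds the arities in $\Gamma$. The first lemma is a
form of complementary slackness: optimality of a scenario can be tested one
term at a time.

\begin{lemma}\label{local}
Let $x$ be a scenario of a system over a cyclic language. Suppose that, for
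every term, some optimal scenario agrees with $x$ on the variables of that
term. Then $x$ is optimal.
\end{lemma}

\begin{proof}
Let $\mu$ be the uniform distribution on the optimal scenarios, $t$ their
cost, and $\delta_x$ the point mass at $x$. For small $\varepsilon>0$, the
signed measure $(\mu-\varepsilon\delta_x)/(1-\varepsilon)$ has a nonnegative
marginal on each term, by assumption. The same holds on each variable: one
that is in no term and is not fixed by $M$ takes every value in optimal
scenarios. These marginals are distributions as in Fact~\ref{lp}. Hence
$(t-\varepsilon T(x))/(1-\varepsilon)\geq t$, which means $T(x)\leq t$.
\end{proof}

This does not yet bound witnesses. The offending term may involve hidden
variables, and may differ between scenarios of the same explanation. A repair
chain overcomes both obstacles.

\begin{lemma}\label{bounded}
A cyclic language with a repair chain has bounded witnesses.
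\end{lemma}

\begin{proof}
We normalize the chain, use it to build a fixed structure to which
Fact~\ref{absorption} applies, and then encode scenarios in that structure.

\emph{Normalization.} Write $h_b$ for the map $u\mapsto h(b,u)$, and let
$n=|D|!$, so that $h_b^{2n}=h_b^n$. Replace $h(b,u)$ by $h_b^n(u)$ and
$d_j(b,p,x,q)$ by $h_b^{2n-1}(d_j(b,p,x,q))$. An iterate of a repair is a
repair, and the identities are preserved. We may thus assume that $h_b$ fixes
all values $h(b,u)$ and $d_j(b,p,x,q)$.

\emph{The structure.} Let
\[
E=\{(b,u)\in D^2\mid h(b,u)=u\},\qquad\Delta=\{(b,b)\mid b\in D\}.
\]
Call $b$ the \emph{base} of $(b,u)$. The relations on $E$ are $\Delta$, the
singletons and, for each compatible $\rho$ of arity $i\leq r$ and each
$t\in\rho$, the relation
\[
\rho[t]=\{((t_1,u_1),\ldots,(t_i,u_i))\mid u\in\rho,\ h(t,u)=u\}.
\]
There are finitely many of them. On arguments with a common base, define
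\[
e_j((b,p),(b,u),(b,q))=(b,d_j(b,p,u,q)).
\]
If $x,y,z$ do not have a common base, let $e_j(x,y,z)=x$ when $j=1$ and $x,y$
have the same base, and $e_j(x,y,z)=z$ otherwise.

Identifying $p$ and $q$ in the chain gives $d_j(b,p,p,p)=h(b,p)$. Thus the
$e_j$ are idempotent and preserve the singletons. They preserve $\rho[t]$,
since each of its coordinates has a fixed base and $d_j$ maps four tuples of
$\rho$, the first being $t$, into $\rho$. The inclusion
$e_j(\Delta,E,\Delta)\subseteq\Delta$ follows from $d_j(b,b,u,b)=b$ when the
base is common, and holds otherwise because the value is the first or the
last argument. In particular, $\Delta$ is preserved. The identities of
Fact~\ref{absorption} follow from those of the chain when $x$ and $z$ have
the same base, and directly from the definition when they do not.

Fact~\ref{absorption} now gives a polymorphism $s$ of some arity $m$. We show
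that $c=(m-1)|D|^r$ bounds the witnesses.

\emph{The bound.} Let $A$ be an explanation with no witness of size at most
$c$. We prove that it is best. Number the terms $1,\ldots,N$, and write $x[i]$
for the tuple that a scenario $x$ gives to term $i$. Let
\begin{align*}
Z_i&=\{x[i]\mid x\text{ is an optimal scenario}\},\\
X_i&=\{x\mid x\text{ is a scenario and }x[j]\in Z_j\text{ for all }j\leq i\}.
\end{align*}
Every $X_i$ contains the optimal scenarios and is defined by a conjunction of
compatible relations of arity at most $r$. By Lemma~\ref{local}, all members
of $X_N$ are optimal. Since $A$ extends to a member of $X_0$, it suffices to
show that if $A$ extends to some $b\in X_{i-1}$, then it extends to a member
of $X_i$.

Suppose not. For each $z\in Z_i$, let
\[
F_z=\{x\in X_{i-1}\mid h(b,x)=x,\ x[i]=z\}\subseteq X_i.
\]
No member of $F_z$ extends $A$. Choose a minimal $K_z\subseteq H$ such that
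no member of $F_z$ agrees with $A$ on $K_z$. We claim that $|K_z|<m$.

If $F_z$ is empty, so is $K_z$. Otherwise, encode each $x\in F_z$ as the
assignment $v\mapsto(b(v),x(v))$. The encodings are exactly the solutions of a
conjunction of relations of the structure on $E$. Indeed, each variable $v$ is
restricted to $D[b(v)]$, each constraint $\rho$ of $X_{i-1}$ becomes $\rho[t]$
with $t$ the tuple given to it by $b$, and singletons impose $x[i]=z$. The set
of encodings is therefore closed under $s$. Moreover, $x$ agrees with $A$ at a
hypothesis exactly when its encoding there lies in $\Delta$.

If $K_z$ contained distinct $v_1,\ldots,v_m$, minimality would give for each
$j$ a member of $F_z$ agreeing with $A$ on $K_z\setminus\{v_j\}$. Applying $s$
to their encodings would give a member agreeing with $A$ on all of $K_z$. This
proves the claim.

The union $K$ of the sets $K_z$ has at most $c$ elements, so some optimal
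scenario $x$ agrees with $A$ on $K$. Let $x'=h(b,x)$. It is optimal because
$h$ is a repair, and $h(b,x')=x'$ by the normalization. Hence $x'\in F_z$ for
$z=x'[i]$. But $b$ and $x$ both agree with $A$ on $K$, so $x'$ does too, by
idempotence. This contradicts the choice of $K_z$.
\end{proof}

Bounded witnesses give an algorithm that only calls a solver for best
explanations.

\begin{lemma}\label{algorithm}
Consider a class of problems that is closed under adding manifestations and
has witnesses bounded by $c$. The first $k$ levels of a problem in the class,
with an explanation for each, can be found by at most $(|H||D|+1)^{c(k-1)}$
computations of a best explanation.
\end{lemma}

\begin{proof}
For each assignment to at most $c(k-1)$ hypotheses that is consistent with
$M$, add it to $M$ and compute a best explanation, if any. Every cost obtained
is a level of the original problem. It remains to show that each of the first
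$k$ levels is obtained.

Let $A$ be an explanation at level $j\leq k$. As long as $A$ is not best in
the current problem, take a witness of size at most $c$ and fix its hypotheses
to their values in $A$. The cost of $A$ does not change, while the best cost
rises to a higher level of the original problem. After at most $j-1$ steps,
$A$ is best.
\end{proof}

The classification follows.

\begin{theorem}\label{main}
For every finite language $\Gamma$ on a finite domain, exactly one of the
following holds:
\begin{enumerate}
\item $\Gamma$ is not cyclic, and $\best{k}$ is NP-hard for every $k\geq1$;
\item $\Gamma$ is cyclic and has no repair chain; $\best{1}$ is polynomial,
and $\best{k}$ is NP-hard for every $k\geq2$;
\item $\Gamma$ is cyclic and has a repair chain; $\best{k}$ is solvable in
time $n^{O(k)}$ on inputs of size $n$.
\end{enumerate}
A cyclic language has a repair chain if and only if it has bounded witnesses,
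and if and only if it has no separating switch. Given $\Gamma$, it is
decidable which case holds.
\end{theorem}

\begin{proof}
Let $\Gamma$ be cyclic. Absence of separating switches gives a repair chain
by Lemma~\ref{chain}. A chain gives bounded witnesses by Lemma~\ref{bounded}.
Bounded witnesses exclude separating switches by Theorem~\ref{hard}. The three
conditions are thus equivalent. The complexity statements follow from
Fact~\ref{vcsp}, Theorem~\ref{hard} and Lemma~\ref{algorithm}.

By Fact~\ref{vcsp}, cyclicity is decided by a single linear program. Suppose
that an $m$-ary operation is not in $\C$, or that a binary one is not a
repair. This is shown by a system and scenarios $x^1,\ldots,x^m$, some of
which are required to be optimal. Identifying the variables with the same
column $(x^1(v),\ldots,x^m(v))$ leaves a counterexample with at most $|D|^m$
variables. After merging repeated terms, there are finitely many choices for
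everything but the weights. For each choice, being a counterexample is a
finite set of linear inequalities on the weights.

The repairs and the $4$-ary operations of $\C$ can therefore be listed. The
existence of a chain is then a question of reachability in the finite digraph
$R_a$ of Lemma~\ref{chain}.
\end{proof}

In the third case, for fixed $k$, all explanations at the $k$-th level can
also be listed with polynomial delay. After fixing some hypotheses, that cost
is either absent or among the first $k$ levels. A backtracking search can thus
test each branch before entering it.

The theorem also holds if explanations are sets of hypotheses, as
in~\cite{LS}. Let a hypothesis be a statement $v=d$, and let a set of them
cost as much as the cheapest scenario satisfying it. A consistent set is an
assignment to the variables it mentions, so the proof of
Lemma~\ref{algorithm} applies to it. Conversely, offering all statements $v=d$
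with $v\in H$ produces exactly the levels of $\langle H,M,T\rangle$, so
hardness carries over.

\section{Particular Orderings and Languages}

An operation of arity $m\geq3$ is a \emph{near-unanimity} operation if it
returns $x$ whenever at least $m-1$ arguments equal $x$. The relations it
preserves are determined by their projections on at most $m-1$
coordinates~\cite{BP}. If $\C$ contains one, witnesses are therefore bounded.
This covers the languages that are submodular on a finite lattice, since meet
and join are then in $\C$ and generate a majority operation.

On two values, the middle case has an explicit description.

\begin{theorem}
A cyclic language on $\{0,1\}$ is in the second case of Theorem~\ref{main} if
and only if some system has scenarios of different costs and $\C$ is generated
by $\wedge$ alone or by $\vee$ alone. The latter means that the compatible
relations are exactly the Horn, or exactly the dual Horn, relations.
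\end{theorem}

\begin{proof}
By Lemma~\ref{local}, $\C$ consists of the operations preserving the finitely
many compatible relations of arity at most $r$. It contains a cyclic
operation. By Post's classification~\cite{Post}, it has a near-unanimity
operation or is generated by one of $x\oplus y\oplus z$, $\wedge$ and $\vee$.

Witnesses are bounded if there is a near-unanimity operation, and also if all
scenarios are always optimal. If $x\oplus y\oplus z$ generates $\C$, it is the
only cyclic ternary operation in $\C$. Then $T(x')\leq(2T(x)+T(x'))/3$ for all
scenarios $x,x'$, so all are optimal.

Suppose that $\wedge$ generates $\C$, and that a system $G$ has a non-optimal
scenario $b$ and an optimal one $x$. The only cyclic operations are the
conjunctions of all arguments. Hence $q=b\wedge x$ satisfies
$G(q)\leq(G(b)+(n-1)G(x))/n$ for all large primes $n$, and is optimal. Take
$Y=\{0,1\}$, $U=B=\{b,q\}$ and $I=\{b\}$, and let $R$ contain all triples but
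$(1,b,q)$. These sets are closed under $\wedge$ and form a separating switch.
The case of $\vee$ is symmetric.
\end{proof}

Two natural restrictions on problems remove the middle case. One is the
absence of hidden variables. The other is the ordering by cardinality, or by
weighted cardinality. For the latter, assume $0,1\in D$ and let $\nu(0)=0$,
$\nu(1)=1$ and $\nu(d)=\infty$ for all other $d$.

\begin{theorem}
Let $\Gamma$ be cyclic. For every fixed $k$, $\best{k}$ is polynomial on:
\begin{enumerate}
\item the problems without hidden variables;
\item if $\nu\in\Gamma$, the problems that have a term $w_v\,\nu(v)$ for each
hypothesis $v$, and whose other terms all have weight zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Both classes are closed under adding manifestations, so by
Lemma~\ref{algorithm} it suffices to bound their witnesses. For the first,
Lemma~\ref{local} gives the bound $r$.

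For the second, $\{0,1\}$ is compatible, so $\C$ restricts to an idempotent
Boolean clone. This clone preserves the set of explanations and the set of
best ones. The fractional polymorphism inequality for $\nu$ shows that it has
a cyclic operation with $s(1,0,\ldots,0)=0$. Such an operation is neither
linear nor bounded below by one of its arguments. By Post's classification,
the clone therefore contains a near-unanimity operation or $\wedge$.

The former bounds witnesses as above. With the latter, a problem that has
explanations has a coordinatewise least one $A_0$, which is best. An
explanation that is not best sets to $1$ some hypothesis of positive weight
that is $0$ in $A_0$. That hypothesis alone is a witness.
\end{proof}

The exponent has to grow with $k$ unless FPT${}={}$W[1], even for the
submodular language consisting of implication and $\nu$. Given a graph and a
number $t$, let $L=\binom t2+1$. Take a hypothesis of weight $L$ for each
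vertex and one of weight $1$ for each edge, and let each edge imply its
endpoints. An explanation of cost $tL+\binom t2$ selects at most $t$ vertices,
and hence fewer than $L$ edges. It must select exactly $t$ vertices and
$\binom t2$ edges, so it exists if and only if the graph has a clique of size
$t$. Costs are nonnegative integers, so the first $O(t^3)$ levels decide
whether it does.

\section{Conclusions}

For cost-based abduction over a fixed finite language, the complexity of the
first two levels determines that of any fixed number of levels. Unless
P${}={}$NP, one method works for every language in which the second level is
tractable: fix a bounded number of hypotheses and ask for a best explanation.
Languages in the middle case show that knowing the previous solutions matters.
For them, finding the cheapest explanation outside a given list is polynomial,
but finding the cheapest one that is not best is NP-hard.

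Three questions are left open. The first is for which languages the first $k$
levels can be computed in time polynomial in both $n$ and $k$. The second is
the classification when weight zero is forbidden. Very small weights cannot
replace it in Lemma~\ref{simulate}, because they may split the first level.
The third is the classification when no variable can be fixed, where problems
such as global minimum cut appear, as they do for surjective
constraints~\cite{FUZ}.

\end{document}
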